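# The Price of Differentiable Resampling: Minimax Rates for Particle Filter Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable resampling turns $N$ weighted particles into $N$ equally weighted ones that move smoothly with the model parameters, so that a particle filter can be trained by automatic differentiation. We determine how accurate the resulting score estimate can be, uniformly over smooth, contracting state-space models of arbitrary dimension.

For schemes that treat the particles as an unordered cloud, such as optimal transport, diffusion and Gumbel-softmax resampling, the minimax error with $T$ observations is of exact order $N^{-1/(T+1)}$. No tuning or surrogate derivative avoids this, and over long horizons the error decays more slowly than every power of $N$.

For schemes that may follow the genealogy, the minimax error is of exact order $N^{-1/3}$ for every $T\ge2$. This rate is attained by a new linear-cost scheme in which each particle inherits a temperature. Under strong contraction, that scheme keeps nearly the same rate uniformly in time.

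## 1. Introduction

Corenflos et al. (2021) showed that a particle filter (PF) gives inconsistent gradients when its resampling steps are ignored in the differentiation. They replaced resampling by a smooth optimal transport map, and proved consistency of the resulting filter and log-likelihood estimate. Training, however, uses the derivative of that estimate. After recalling the setting, we ask how many particles this construction, or any other of its kind, needs to get the derivative right.

### 1.1 State-Space Models

We write a state-space model (SSM) on $\mathbb R^d$ in reparameterized form:
$$X_0=0,\qquad X_t=F_t(\theta,X_{t-1},U_t),\qquad t=1,\dots,T.$$
The noises $U_t$ are independent, and their laws do not involve $\theta$. The observations $y_{1:T}$ are fixed, and $g_t(\theta,x)$ is the likelihood of $y_t$ given $X_t=x$. The log-likelihood and the score are
$$\ell(\theta)=\log\mathbb E\prod_{t=1}^Tg_t(\theta,X_t),\qquad S=\ell'(\theta)=\sum_{t=1}^TS_t,\qquad S_t=\partial_\theta\log p_\theta(y_t\mid y_{1:t-1}).$$
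We take $\theta\in\mathbb R$, which covers directional derivatives of a vector parameter.

### 1.2 Particle Filtering

Starting from $\tilde X_0^i=0$, the bootstrap PF computes, for $i\in[N]=\{1,\dots,N\}$,
$$X_t^i=F_t(\theta,\tilde X_{t-1}^i,U_t^i),\qquad \omega_t^i=g_t(\theta,X_t^i).\tag{1}$$
Resampling then replaces the weighted cloud $(\mathbf X_t,\boldsymbol\omega_t)$ by equally weighted points $\tilde X_t^1,\dots,\tilde X_t^N$. The log-likelihood estimate is $\hat\ell=\sum_t\log(N^{-1}\sum_i\omega_t^i)$.

A dot denotes a tangent, that is, a derivative in $\theta$ at a fixed random seed. Automatic differentiation of $\hat\ell$ returns
$$\hat S=\sum_{t=1}^T\hat S_t,\qquad \hat S_t=\frac{\sum_i\dot\omega_t^i}{\sum_i\omega_t^i}.\tag{2}$$
The weights are reset at every step, so their dependence on $\theta$ has to be converted into motion of the resampled points. We measure the cost of this conversion.

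### 1.3 Related Work and Contributions

The differentiable ensemble transform (DET) of Corenflos et al. (2021) is an entropic version of the transform of Reich (2013). Its consistency analysis was extended by Chen and Li (2024). Other equal-weight constructions smooth the empirical distribution function (Malik and Pitt, 2011), reverse a diffusion (Andersson and Zhao, 2026), or relax systematic resampling (Cumlin and Chatterjee, 2026). The guarantees in these works concern the resampled particles or the value of the likelihood. We know of no published lower bound for the gradient that applies to this whole family.

A second family carries derivatives in the weights or along ancestral paths (Poyiadjis et al., 2011; Karkus et al., 2018; Ścibior and Wood, 2021). Our lower bounds do not apply to it.

The closest earlier analysis is that of Shekhovtsov (2021), for the Gumbel-softmax relaxation (Jang et al., 2017; Maddison et al., 2017) of a binary variable. At temperature $\tau$ he obtains bias $O(\tau)$ and variance $O(1/\tau)$. He also observes that a non-negligible gradient passes through $L$ layers with probability $O(\tau^L)$. This identifies, for one relaxation, the mechanism behind our first exponent. The difficulty here is to prove a lower bound for all schemes, including those that average or reroute derivatives across particles.

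Our contributions are as follows.

- For schemes that do not use the genealogy, we prove that the dimension-free minimax rate is $N^{-1/(T+1)}$ (Theorem 4.1). The lower bound covers the DET for every choice of regularization.
- We prove that no equal-weight scheme beats $N^{-1/3}$, even in dimension one, and construct one that attains this rate at every fixed horizon (Theorem 4.2).
- On strongly contracting models, we show that the new scheme has a time-uniform polynomial rate, which is impossible without the genealogy (Theorem 4.3).

We borrow several tools. Rejection resampling is studied by Murray et al. (2016). Comparing a particle system with a branching tree follows Graham and Méléard (1997). Lemma A.1 is a known strong data-processing inequality (Ahlswede and Gács, 1976), used for correlation estimation by Hadar et al. (2019). The observation that shuffled bits reveal only their sum is standard in privacy (Cheu et al., 2019). All proofs are in the appendices.

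## 2. Equal-Weight Resampling

### 2.1 Schemes and Their Gradients

A **scheme** consists of a random seed $\Upsilon$, independent of the model noises, and measurable maps
$$\tilde{\mathbf X}_t=\Psi_t(\mathbf X_{1:t},\boldsymbol\omega_{1:t},\Upsilon),\qquad
\dot{\tilde{\mathbf X}}_t=\dot\Psi_t(\mathbf X_{1:t},\boldsymbol\omega_{1:t},\dot{\mathbf X}_{1:t},\dot{\boldsymbol\omega}_{1:t},\Upsilon)$$
with values in $(\mathbb R^d)^N$. These maps may depend on $N$, $T$, $d$ and the constants of the model class. They see the model itself only through their arguments. Tangents pass through (1) by the chain rule, and the score estimate is (2).

For a differentiable scheme, $\dot\Psi_t$ is the differential of $\Psi_t$. Our lower bounds do not assume this. They therefore also cover straight-through rules, truncated differentiation of Sinkhorn iterations and gradient stitching. Our upper bounds use exact derivatives.

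### 2.2 Anonymous Schemes

To *shuffle* a scheme is to permute its outputs, with their tangents, before each propagation. The permutations are independent, uniform and hidden from the scheme. We call a scheme **anonymous** if shuffling leaves the law of $\hat S$ unchanged in every model.

Suppose that a scheme uses only the current cloud and fresh randomness, and that the law of its unordered output, tangents included, does not depend on the order of its input. Then it is anonymous, because the unordered cloud is a Markov chain whose transitions are unaffected by shuffling.

This applies to the DET, with any regularization, adaptive rescaling and number of Sinkhorn iterations. It also applies to second-order ensemble transforms (Acevedo et al., 2017), to diffusion and Gumbel-softmax resampling, and to schemes that first sort the current particles with ties broken at random.

## 3. Differentiable Resampling via Inherited Temperatures

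We relax rejection resampling for weights in $[1/4,3/4]$. Fix a smooth $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put
$$\psi(z)=\frac1{1+z^2},\qquad \lambda(\omega)=\log\frac{8\omega-1}{8-8\omega}.$$
The scheme has parameters $\eta\in(0,1]$ and $\gamma\in[0,1]$. Each particle carries a temperature, initially $\tau_1^i=\eta$.

> **Algorithm 1: Soft rejection resampling, $\mathrm{SRR}(\eta,\gamma)$.** Independently for each $i\in[N]$:
>
> 1. Draw $M\ge1$ geometric with success probability $1/8$. Draw independent uniform indices $J_1,\dots,J_M\in[N]$ and standard logistic variables $V_1,\dots,V_{M-1}$.
> 2. For $m<M$, set $z_m=(\lambda(\omega_t^{J_m})-V_m)/\tau_t^{J_m}$, $a_m=\sigma(z_m)$ and $\psi_m=\psi(z_m)$. Set $a_M=1$ and $\psi_M=0$.
> 3. Return
> $$\tilde X_t^i=\sum_{m=1}^Ma_m\prod_{l<m}(1-a_l)\,X_t^{J_m},\qquad \tau_{t+1}^i=\eta+\gamma\sum_{m=1}^M\big(\tau_t^{J_m}+\psi_m\big).$$

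The expected cost is $O(Nd)$ per step. For a fixed seed all operations are smooth, and we differentiate through the temperatures as well as the positions.

If $\sigma$ is replaced by $\mathbf 1_{(0,\infty)}$, a candidate of weight $\omega$ is accepted with probability $\frac18+\frac78\cdot\frac{8\omega-1}{7}=\omega$. The scheme is then multinomial resampling.

With $\gamma=0$ the temperature is constant and the scheme is anonymous. A fraction of order $\eta$ of the particles then have their tangents multiplied by about $1/\eta$ at each step, and these factors compound. With $\gamma>0$, a particle produced by a borderline decision receives a high temperature. Later decisions involving it are softer, so its tangent is not amplified by $1/\eta$ again.

## 4. Theoretical Analysis

Fix an integer $k\ge2$ and $\kappa\in(0,1)$. Let $\mathcal M(d,T)$ be the class of SSMs that satisfy the following conditions for all $t$ and $u$.

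1. $F_t$ takes values in the closed unit ball.
2. $\|\nabla_xF_t\|\le\kappa$.
3. $g_t$ takes values in $[1/4,3/4]$.
4. $F_t(\cdot,\cdot,u)$ and $g_t$ are $C^k$ on $\mathbb R\times\mathbb R^d$, and their derivatives of orders $1,\dots,k$ have operator norm at most one.

The class is invariant under translations of $\theta$, so we evaluate scores at $\theta=0$. The **risk** of a scheme is
$$\mathcal R=\sup_{\mathcal M(d,T)}\mathbb E\big[\,|\hat S-S|\wedge1\,\big].$$
Because of the truncation, our lower bounds cannot be attributed to rare large errors. Our upper bounds hold without truncation. In this section, $c$ and $C$ are positive constants depending at most on $k$ and $\kappa$.

As a benchmark, importance sampling without resampling has error at most $C^TN^{-1/2}$ on this class. Its score estimate is a ratio of averages of bounded i.i.d. variables, with denominator at least $4^{-T}$.

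### 4.1 The Minimax Rate of Anonymous Schemes

**Theorem 4.1.** *Let $T\ge2$ and $N\ge1$.*

*(a) For $d\ge2$, every anonymous scheme satisfies*
$$\mathcal R\ge c^T\,(TN)^{-4kT/(d-1)}\,N^{-1/(T+1)}.$$
*In particular, after decreasing $c$, we have $\mathcal R\ge c^TN^{-1/(T+1)}$ whenever $d\ge1+\log(TN)$.*

*(b) For every $d$ and every model in $\mathcal M(d,T)$, the anonymous scheme $\mathrm{SRR}(N^{-1/(T+1)},0)$ satisfies*
$$\big(\mathbb E|\hat S-S|^2\big)^{1/2}\le C^TN^{-1/(T+1)}.$$

Thus accuracy $\delta$ costs of order $\delta^{-(T+1)}$ particles at fixed $T$, unless $N$ is exponential in the dimension. Also, for each $\alpha>0$ there are fixed $d$ and $T$ for which no anonymous scheme has risk $O(N^{-\alpha})$.

At the parameter where the score is evaluated, the models used for (a) satisfy all four assumptions of the consistency result of Corenflos et al. (2021). They are also uniformly mixing (Remark A.3).

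The proof uses filtering distributions that consist of many separated components. A resampled particle can pass on a derivative only if it lies between components. If a fraction $\eta$ of the particles do so, some model has error of order $\eta$. Without the genealogy, only about $N\eta^{T-1}$ lineages do so at every step. We show that all other particles together convey only $O(T\log N)$ bits about the signs that determine the score. Balancing $\eta$ against $(N\eta^{T-1})^{-1/2}$ gives the exponent.

### 4.2 The Minimax Rate of All Schemes

**Theorem 4.2.** *Let $d\ge1$, $T\ge2$ and $N\ge1$.*

*(a) Every scheme satisfies $\mathcal R\ge cN^{-1/3}$.*

*(b) For every model in $\mathcal M(d,T)$, the scheme $\mathrm{SRR}(N^{-1/3},\kappa)$ satisfies*
$$\big(\mathbb E|\hat S-S|^2\big)^{1/2}\le C^TN^{-1/3}.$$

One inherited number per particle therefore removes the horizon from the exponent. No further use of memory improves the exponent.

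### 4.3 Long Horizons

The constants above are exponential in $T$. For strongly contracting models, the separation between the two classes persists when $T$ grows.

**Theorem 4.3.**

*(a) If $N\ge2$, $d\ge1+2\log N$ and $T\ge2+\sqrt{\log N}$, every anonymous scheme satisfies*
$$\mathcal R\ge\exp\big(-C\sqrt{\log N}\big).$$

*(b) For each $\alpha\in(0,1/3)$ there are $\kappa_\alpha>0$ and $C_\alpha<\infty$ with the following property. If $\kappa\le\kappa_\alpha$, then for all $N,d,T$ and every model in $\mathcal M(d,T)$, the scheme $\mathrm{SRR}(N^{-1/3},\kappa)$ satisfies*
$$\max_{t\le T}\mathbb E|\hat S_t-S_t|\le C_\alpha N^{-\alpha}.$$

Part (b) gives $\mathcal R\le C_\alpha TN^{-\alpha}$. Part (a), applied with $T$ of order $\sqrt{\log N}$, rules out even a dimension-free bound $B^TN^{-\alpha}$ for anonymous schemes. This holds for all $B,\alpha>0$, however small $\kappa$ is.

## 5. Discussion

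Corenflos et al. (2021) asked for a principled choice of the regularization, and suggested other transport-based constructions. Theorem 4.1 shows that, within the anonymous class, neither can give a dimension-free polynomial guarantee for gradients over long horizons. Such a guarantee requires carrying information along the genealogy. A temperature is enough for the rate $N^{-1/3}$, while the rate $N^{-1/2}$ is out of reach for every scheme of Section 2.

These are worst-case results for filters that resample at every step. They leave room for faster rates on particular models, and for methods that use the transition density inside the resampling step. The exact anonymous rate in a fixed small dimension remains open for $T\ge3$. Algorithm 1 needs known bounds on the weights, and Theorem 4.3(b) needs strong contraction. We have not tested the algorithm numerically.

## A. Auxiliary Results and Proof of Theorem 4.1(a)

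### A.1 An Information Inequality

Mutual information is denoted by $I$, and logarithms are natural.

**Lemma A.1.** *Let $\mathbf s$ be uniform on $\{\pm1\}^N$ and let $Y$ be a discrete random variable. Let $r^j=b^js^j$, where the $b^j$ are i.i.d. signs of mean $\delta$, independent of $(\mathbf s,Y)$. Then $I(\mathbf r;Y)\le\delta^2I(\mathbf s;Y)$.*

*Proof.* For a fair sign $s$ and any variable $Z$,
$$I(s;Z)=\mathbb E\,\iota(\mathbb E[s\mid Z]),\qquad \iota(x)=\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)}.$$
Since $\iota(\delta x)\le\delta^2\iota(x)$, the chain rule and data processing give
$$I(\mathbf r;Y)=\sum_jI(r^j;Y,r^{<j})\le\sum_jI(r^j;Y,s^{<j})\le\delta^2\sum_jI(s^j;Y,s^{<j})=\delta^2I(\mathbf s;Y).\qquad\square$$

### A.2 The Models

Write $x=(x^{(1)},\bar x)\in\mathbb R\times\mathbb R^{d-1}$, and put
$$K=2^{10}T^2N^2,\qquad h=\tfrac12(2K)^{-1/(d-1)}.$$
By comparing volumes, a maximal $h$-separated subset of the ball of radius $1/2$ in $\mathbb R^{d-1}$ has at least $2K$ points. Choose such centres $c_l$, indexed by labels $l\in\Lambda=\{\pm1,\dots,\pm K\}$.

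Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Define
$$\varphi_l(x)=\varphi\big(|\bar x-c_l|^2/h^2\big),\qquad \chi(x)=1-\sum_l\varphi\big(4|\bar x-c_l|^2/h^2\big).$$
Only the nearest centre can contribute at any point. Hence $0\le\chi\le1$, and the derivatives up to order $k$ of $\chi$ and of any sum $\sum_l\pm\varphi_l$ are bounded by $C_kh^{-k}$, uniformly in $d$ and $K$.

Call $x$ **settled** if $\bar x$ is within $h/4$ of a centre $c_l$. In that case $\varphi_l(x)=1$ and $\nabla\varphi_l(x)=0$. Otherwise $x$ is **in transit**, and $\chi(x)=1$. Note also that $\chi(x)=0$ when $\bar x$ is a centre.

For $|a|\le1/2$, let $Q(a,\cdot)$ be the quantile function of the density $(1+az)/2$ on $[-1,1]$. This density has mean $a/3$. The function $Q$ is smooth in $a$, with derivatives bounded uniformly in its second argument. Fix also a smooth function $\zeta$ of $x^{(1)}$ with bounded derivatives, such that $|\zeta|\le2$ and $\zeta(x)=2x^{(1)}$ for $|x^{(1)}|\le1/2$. Set
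$$\rho=c_k\kappa h^k\le\tfrac14,\qquad \mu=\rho^2/3,\qquad \Delta=\rho\mu^{T-1}.$$

Take odd functions $s_1,\dots,s_{T-1}:\Lambda\to\{\pm1\}$ and an even function $b:\Lambda\to\{\pm1\}$. Put $r=bs_1$ and $s_T\equiv1$. The noise $U_t=(u_t,\xi_t)$ is uniform on $[0,1]\times\Lambda$, and the dynamics are
$$X_t=(Z_t/2,\,c_{\xi_t}),\qquad Z_t=Q\big(A_t(X_{t-1},\xi_t),u_t\big),$$
where
$$A_1=0,\qquad A_t(x,\xi)=\rho\,s_t(\xi)\sum_ls_{t-1}(l)\varphi_l(x)\quad(t\ge2).$$
The likelihoods are
$$g_1=\tfrac12\Big(1+\rho\sin\theta\sum_lr(l)\varphi_l\Big),\qquad g_t=\tfrac12(1+\rho\zeta)\quad(t\ge2).$$
If $c_k$ is small enough, depending only on $k$, these models and their variants in Lemma A.2 belong to $\mathcal M(d,T)$.

Integrating out the $Z_t$ gives
$$e^{\ell(\theta)}=2^{-T}\,\mathbb E\Big[\big(1+\rho\sin\theta\,r(\xi_1)\big)\prod_{t=2}^T\big(1+\mu\,s_{t-1}(\xi_{t-1})s_t(\xi_t)\big)\Big].$$
The variables $s_t(\xi_t)$, $t<T$, are independent fair signs, and $r(\xi_1)$ has mean zero. Integrating backwards in time, we obtain
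$$e^{\ell(\theta)}=2^{-T}(1+\Delta\bar b\sin\theta),\qquad S=\Delta\bar b,\qquad \bar b=\frac1K\sum_{l=1}^Kb(l).\tag{3}$$

### A.3 The Random Experiment

Fix an anonymous scheme with risk $\mathcal R$, and run it at $\theta=0$ with shuffling. The parent of particle $j$ at time $t$ is then $\tilde X_{t-1}^{\Pi_t(j)}$, where $\Pi_2,\dots,\Pi_T$ are independent uniform permutations.

Choose the model at random. For $1\le l\le K$ and $t<T$, the $s_t(l)$ are fair signs and the $b(l)$ have mean $\delta$, all independently.

We condition on the event that $|\xi_t^1|,\dots,|\xi_t^N|$ are distinct at each time $t$. This event depends only on the labels, and has probability at least $1-TN^2/K\ge1/2$. The conditional expected loss in each model is therefore at most $2\mathcal R$. Write $\mathbb P_\delta$ for the resulting joint law. At $\theta=0$, the positions and weights do not depend on $b$.

A label is **occupied** at time $t$ if it equals $\pm\xi_t^j$ for some $j$. For particle $j$ at time $t\ge2$, let $P$ be its parent and let $c_l$ be the centre nearest to $\bar P$, with a fixed rule for ties. Define
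$$q_t^j=s_{t-1}(l),\qquad e_t^j=s_t(\xi_t^j)\,q_t^j.$$
Then
$$Z_t^j=Q\big(\rho e_t^j\varphi_l(P),u_t^j\big).\tag{4}$$
Its tangent is determined by $e_t^j$, $u_t^j$, $P$ and $\dot P$. If the parent is settled, then
$$Z_t^j=Q(\rho e_t^j,u_t^j),\qquad \dot X_t^j=0,\tag{5}$$
whichever settled point the parent is.

Fix $(\Upsilon,\xi,u,\Pi,s_1,b)$. The vector $\mathbf q_t$ depends on the sign functions only through $s_1,\dots,s_{t-1}$. Hence the map that sends $(s_2,\dots,s_{T-1})$ to $(\mathbf e_2,\dots,\mathbf e_{T-1})$, together with the signs of the unoccupied labels, is a bijection. It preserves the uniform law, which gives:

**(I)** The vectors $\mathbf e_2,\dots,\mathbf e_{T-1}$ are independent and uniform on $\{\pm1\}^N$. They are jointly independent of $\Upsilon,\xi,u,\Pi,s_1,b$ and the signs of the unoccupied labels.

Let $f_t$ be the fraction of the points $\tilde X_t^i$ that are in transit.

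**Lemma A.2.** *For $1\le t<T$, we have $\mathbb Ef_t\le2\mathcal R/\mu$.*

*Proof.* We define two variants of the model. Keep $F_1,\dots,F_t$ and $g_2,\dots,g_t$, and set
$$g_1=\tfrac12,\qquad A_{t+1}=\rho\chi,\qquad g_{t+1}=\tfrac12(1\pm\rho\sin\theta\,\zeta).$$
At later times take $A=0$ and $g=1/2$. Along the true signal, $\chi(X_t)=0$, so $Z_{t+1}$ is centred and independent of the past. Both variants therefore have score zero.

With common seeds, the positions up to and including $\tilde{\mathbf X}_t$ are those of the original model. At $\theta=0$ we have $\nabla_xg_{t+1}=0$. The two estimates are thus $B\pm\rho\bar Z_{t+1}$, with the same $B$, where $\bar Z_{t+1}=N^{-1}\sum_jZ_{t+1}^j$. The truncated loss is subadditive and $2\rho\le1$, so
$$4\mathcal R\ge2\rho\,\mathbb E|\bar Z_{t+1}|\ge2\rho\cdot\frac\rho3\,\mathbb E\Big[\frac1N\sum_i\chi(\tilde X_t^i)\Big]\ge2\mu\,\mathbb Ef_t.\qquad\square$$

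**Remark A.3.** In all these models, the transition laws from any two states have density ratio at most $5/3$. At $\theta=0$, induction shows that $\xi_t$ and $Z_t$ are independent and uniform under each predictive law. The Bayes update either leaves this law unchanged or gives $Z_t$ the density $(1+\rho z)/2$. The unique optimal transport map from predictor to filter is therefore a monotone map of the first coordinate, with Lipschitz constant at most $4/3$. Together with the conditions defining $\mathcal M(d,T)$, this verifies Assumptions B.1–B.4 of Corenflos et al. (2021).

Call every particle at time $1$ **linked**. A particle at time $t\ge2$ is linked if its parent is in transit and the centre nearest to the parent has label $\pm\xi_{t-1}^{j'}$ for a linked particle $j'$. Let $L$ be the number of linked particles at time $T$.

**Lemma A.4.** *We have $\mathbb E[L\mid\Upsilon,\mathbf X_{1:T-1}]\le N\prod_{t<T}f_t$.*

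*Proof.* The average of the densities $(1\pm az)/2$ is uniform. By (I) and (4), for $t<T$ the variables $Z_t^j$ are i.i.d. uniform given $(\Upsilon,\xi,\Pi,\mathbf X_{1:t-1})$. Hence $\Pi$ is independent of $(\Upsilon,\mathbf X_{1:T-1})$, and the latter determines all resampled positions.

Condition on $(\Upsilon,\mathbf X_{1:T-1})$ and trace a particle backwards from time $T$. Its parent is in transit with probability $f_{T-1}$. The nearest centre then singles out at most one particle at time $T-1$. The parent of that particle is chosen by the independent permutation $\Pi_{T-1}$, and is in transit with probability $f_{T-2}$. Continuing to time $1$ and summing over the $N$ particles proves the claim. $\square$

### A.4 The Information Reaching the Estimate

Put $\Pi_t^\circ(j)=\Pi_t(j)$ if the parent of $j$ is in transit, and $\Pi_t^\circ(j)=\star$ otherwise. Define
$$\mathcal H=(\Upsilon,\xi,u,\mathbf e_{2:T-1},\Pi^\circ_{2:T}),\qquad \mathbf s=(s_1(\xi_1^j))_{j\le N},\qquad \mathbf r=(r(\xi_1^j))_{j\le N}.$$

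**Lemma A.5.** *The law of $\mathcal H$ does not depend on $\delta$. The count $L$ is a function of $\mathcal H$, and $\hat S$ is a function of $(\mathcal H,\mathbf r,\mathbf e_T)$. Moreover,*
$$\mathrm{KL}\Big(\mathbb P_\delta(\mathbf r,\mathbf e_T\mid\mathcal H)\,\Big\|\,\mathbb P_0(\mathbf r,\mathbf e_T\mid\mathcal H)\Big)\le\delta^2\big(L\log2+(T-1)\log(N+1)\big).$$

*Proof.* The record $\mathcal H$ is constructed without reference to $b$. By (4), (5) and induction, it determines all positions, weights and resampled positions up to time $T-1$, and hence $L$. The initial tangents are $\dot X_1^j=0$ and $\dot\omega_1^j=\rho r^j/2$. So $(\mathcal H,\mathbf r)$ determines all tangents up to time $T-1$, and adding $\mathbf e_T$ determines the last step.

Now condition on $\mathcal H$. By (5), reassigning the settled parents among the indices marked $\star$, with $\mathbf e_{2:T-1}$ held fixed, does not change $\mathcal H$. By (I), these assignments are therefore independent uniform bijections. They are independent of $(\mathbf s,\mathbf r)$ and of the signs of the unoccupied labels, all of which keep their prior laws. The remaining signs are recovered recursively from $s_t(\xi_t^j)=e_t^jq_t^j$ for $2\le t<T$, and $\mathbf e_T=\mathbf q_T$.

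Let $n_t\in\{0,\dots,N\}$ count the settled points of $\tilde{\mathbf X}_{t-1}$ whose centre has sign $s_{t-1}=+1$. Given the earlier signs, the entries $q_t^j$ at the indices marked $\star$ form a uniform arrangement with $n_t$ plus signs. We can generate this arrangement by drawing an independent uniform ordering of those indices and giving a plus to the first $n_t$. This does not change the conditional law of $(\mathbf s,\mathbf r,\mathbf e_T)$. Let $\Gamma$ consist of these orderings and the signs of all unoccupied labels. It is independent of $\mathbf s$.

Induction on $t$ gives two cases.

- If particle $j$ is linked, then $q_t^j=\pm s^i$, where the sign and the index $i$ are determined by $\mathcal H$.
- If it is not linked, then $q_t^j$ is a function of $(\mathcal H,\Gamma,n_2,\dots,n_t)$. Indeed, either its parent is settled, or the nearest label is unoccupied, or that label belongs to an unlinked particle.

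Given $(\mathcal H,\Gamma)$, the vector $\mathbf e_T$ thus takes at most $2^L(N+1)^{T-1}$ values. Conditionally on $\mathcal H$,
$$I(\mathbf s;\mathbf e_T)\le I(\mathbf s;\mathbf e_T\mid\Gamma)\le L\log2+(T-1)\log(N+1).$$
Finally, the conditional marginals of $\mathbf r$ and $\mathbf e_T$ do not depend on $\delta$, and the two vectors are conditionally independent under $\mathbb P_0$. The divergence in the statement is therefore $I(\mathbf r;\mathbf e_T)$, computed under $\mathbb P_\delta(\cdot\mid\mathcal H)$. Lemma A.1 completes the proof. $\square$

### A.5 Proof of Theorem 4.1(a)

Put $\eta=N^{-1/(T+1)}$. We show that
$$\mathcal R\ge\frac{\Delta\eta}{64T}.\tag{6}$$
Since $\Delta\le\mu$, we may assume that $\mathcal R\le\mu\eta/(8T)$. By Lemma A.2 and Markov's inequality, all $f_t$ are at most $\eta$ with probability at least $3/4$. On that event, Lemma A.4 bounds the conditional mean of $L$ by $N\eta^{T-1}=\eta^{-2}$. Hence
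$$\mathbb P(L\le4\eta^{-2})\ge\tfrac12.$$
We also have
$$\log(N+1)\le1+\tfrac{T+1}2\log\eta^{-2}\le\tfrac{T+1}2\,\eta^{-2}.$$
On $\{L\le4\eta^{-2}\}$, the divergence in Lemma A.5 is therefore at most $2\delta^2T^2\eta^{-2}$.

Take $\delta=\eta/(2T)$. On the same event, Pinsker's inequality bounds the conditional total variation distance by $1/2$. The laws of $\hat S$ under $\mathbb P_0$ and $\mathbb P_\delta$ are thus at distance at most $3/4$, which gives
$$\mathbb E_0\big[|\hat S|\wedge1\big]+\mathbb E_\delta\big[|\hat S-\Delta\delta|\wedge1\big]\ge\Delta\delta/4.$$
By (3), each term on the left is at most $2\mathcal R+\Delta K^{-1/2}$. Since $K^{-1/2}\le\delta/16$, we get $4\mathcal R\ge\Delta\delta/8$, which is (6).

The theorem follows from $\Delta\ge(\rho^2/3)^T$ and $h\ge2^{-12}(TN)^{-2/(d-1)}$. $\square$

## B. Proof of Theorem 4.2(a)

We use only the first coordinate and the first two times. All later likelihoods equal $1/2$.

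Let $X_1=\pm1/2$ with equal probabilities. Choose a smooth $a:\mathbb R\to[-1,1]$ with $a(x)=\operatorname{sign}x$ for $|x|\ge1/8$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ for $|x|\le1/8$ and $0$ for $|x|\ge1/4$. Let $\zeta$ be as in Section A.2. In this appendix, $\rho=c_k\kappa\le1/4$ and $\mu=2\rho^2$. For small $c_k$, the following two models are in the class:

- **Model I:** $g_1=\frac12$, $\;X_2=\rho\chi(X_1)$, $\;g_2=\frac12(1+\rho\sin\theta\,\zeta)$.
- **Model II:** $g_1=\frac12(1+\rho\sin\theta\,a)$, $\;X_2=\rho a(X_1)U_2$, $\;g_2=\frac12(1+\rho\zeta)$, where $U_2$ is uniform on $\{0,1\}$.

At $\theta=0$, both models give the same resampled positions $\tilde X_1^i$. Let $n$ count those with $|\tilde X_1^i|<1/8$.

In Model I, $S=0$ and $\hat S=\mu N^{-1}\sum_i\chi(\tilde X_1^i)\in[\mu n/N,1]$. Hence
$$\mathbb En\le N\mathcal R/\mu.\tag{7}$$

In Model II, $S=\rho\mu/2$, and $\hat S_1=\rho N^{-1}\sum_ia(X_1^i)$ has a symmetric law. Put $B=\hat S_1-S$, $a_i=a(\tilde X_1^i)$ and $w_i=\mu(Ba_i+\dot a_i)/N$. Then
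$$Y:=\Big(1+\frac\mu N\sum_ia_iU_2^i\Big)(\hat S-S)=B+\sum_iw_iU_2^i,\qquad |Y|\le2|\hat S-S|.$$
Condition on everything up to and including the first resampling step. Then $Y=m+\frac12\sum_iw_i\varepsilon_i$, where $m=B+\frac12\sum_iw_i$ and the $\varepsilon_i$ are independent fair signs.

Outside the $n$ exceptional indices we have $\dot a_i=0$, so $|w_i|\le|B|/N$. Applying Cauchy–Schwarz to the exceptional indices gives
$$|B|/2\le|m|+\tfrac12\sqrt n\,\|w\|_2.$$
The fourth moment of $\sum_iw_i\varepsilon_i$ is at most $3\|w\|_2^4$. By the Paley–Zygmund inequality and symmetry, with conditional probability at least $3/32$,
$$|Y|\ge|m|+\tfrac14\|w\|_2\ge\frac{|B|}{2(1+2\sqrt n)}.$$
By symmetry of $\hat S_1$ and by (7), the events $|B|\ge\rho\mu/2$ and $n\le4N\mathcal R/\mu$ hold together with probability at least $1/4$. Therefore $\mathcal R\,(1+\sqrt{N\mathcal R})\ge c$, and so $\mathcal R\ge c'N^{-1/3}$. $\square$

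## C. Proof of Theorems 4.1(b) and 4.2(b)

In this appendix, $C$ denotes a numerical constant that may change from line to line, and $\gamma\in\{0,\kappa\}$.

For later use, when $\gamma=\kappa$ we allow the initial temperature $\tau_1^i\ge\eta$ to be any square-integrable function of $U_1^i$ that does not involve $\theta$. Put
$$\bar\eta=\mathbb E[\tau_1+\tau_1^2],\qquad \mathcal V_t=\begin{cases}\eta^{1-t},&\gamma=0,\\ \bar\eta/\eta^2,&\gamma=\kappa.\end{cases}$$
Here $\tau_1$ denotes a generic initial temperature. Note that $\mathcal V_t\ge1$.

**Proposition C.1.** *There is a numerical constant $C_0\ge2$ such that*
$$\big(\mathbb E|\hat S_t-S_t|^2\big)^{1/2}\le C_0^t\Big(\bar\eta+\sqrt{\mathcal V_t/N}\Big).$$

When $\tau_1=\eta$, we have $\bar\eta\le2\eta$. Summing over $t$ and substituting the stated values of $\eta$ proves both upper bounds. It remains to prove the proposition.

### C.1 Auxiliary Results

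For a particle, put $v=1+|\dot X|+|\dot\tau|$, so that $|\dot\omega|\le v$. Within one step of Algorithm 1, the subscript $m$ refers to candidate $J_m$. The subscript $+$ refers to the new particle after propagation.

**Lemma C.2.** *Given the past, $M$ and $J_{1:M}$, for each $m<M$ the mean of $\psi_m$ and the probability of $\{|z_m|<1\}$ are at most $\tau_m$. Moreover,*
$$v_+\le2+C\kappa\sum_{m\le M}v_m\Big(1+\frac{\psi_m}{\tau_m}\Big).\tag{8}$$
*If two families of tangents are propagated along the same run, the size $|\dot X-\dot X^*|+|\dot\tau-\dot\tau^*|$ of their difference satisfies (8) without the additive term $2$.*

*Proof.* The logistic density is at most $1/4$, so $z_m$ has conditional density at most $\tau_m/4$. Since $\int\psi=\pi$, the first claim follows.

On $[1/4,3/4]$ we have $|\lambda'|\le12$, and
$$\dot z_m=\big(\lambda'(\omega_m)\dot\omega_m-z_m\dot\tau_m\big)/\tau_m.$$
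Also $(1+|z|)(|\sigma'(z)|+|\psi'(z)|)\le C\psi(z)$. Therefore $|\dot a_m|+|\dot\psi_m|\le C\psi_mv_m/\tau_m$.

The resampled point is a convex combination of points of the unit ball, and its partial derivative in each $a_m$ has norm at most $2$. Thus
$$|\dot X_+|\le1+\kappa\sum_m\big(|\dot X_m|+2|\dot a_m|\big),\qquad |\dot\tau_+|\le\kappa\sum_m\big(|\dot\tau_m|+|\dot\psi_m|\big).$$
This proves (8). The tangent recursion is affine, and its source terms $\partial_\theta F$ and $\partial_\theta g$ cancel in a difference. This proves the last claim. $\square$

The **skeleton** $\mathcal G$ consists of all the variables $M$ and $J_m$, for all particles and times. Define a function $W$ of the skeleton by $W=1$ for particles at time $1$, and $W_+=M\sum_mW_m$.

**Lemma C.3.** *Every particle at time $t$ satisfies $v\le(C/\eta)^tW$, and*
$$\mathbb E[\tau+\tau^2\mid\mathcal G]\le C^tW\bar\eta,\qquad \mathbb E[v^2\mid\mathcal G]\le C^tW\mathcal V_t.$$

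*Proof.* Initially $v\le2$. The first bound follows from (8) and $\tau_m\ge\eta$.

The logistic variables are independent of the skeleton, so Lemma C.2 remains valid given $\mathcal G$. Since $\tau_+\le\sum_m(2\tau_m+\psi_m)$ and $\psi_m^2\le\psi_m$, Cauchy–Schwarz gives
$$\mathbb E[\tau_++\tau_+^2\mid\mathcal G]\le CM\sum_m\mathbb E[\tau_m+\tau_m^2\mid\mathcal G].$$
Iterating proves the second bound.

If $\gamma=0$, the conditional mean of $(1+\psi_m/\eta)^2$ is at most $C/\eta$. Then (8) gives
$$\mathbb E[v_+^2\mid\mathcal G]\le\frac{CM}\eta\sum_m\mathbb E[v_m^2\mid\mathcal G],$$
which proves the third bound in this case.

If $\gamma=\kappa$, then (8) and the definition of $\tau_+$ give
$$\frac{v_+}{\tau_+}\le\frac2\eta+C\max_m\frac{v_m}{\tau_m}.$$
Hence $v\le C^t\tau/\eta$ for every seed. The third bound now follows from the second. $\square$

### C.2 Proof of Proposition C.1

We compare the filter with a **tree system**, in which every candidate is a fresh independent copy of a particle from the preceding time. A particle at time $t$ is then the root of a finite random tree $\mathcal T$. Quantities in this system carry a superscript $\circ$. Lemmas C.2 and C.3 apply unchanged, with the shape of the tree as skeleton. Minkowski's inequality, applied at each generation, gives
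$$\mathbb E|\mathcal T|^4+\mathbb E(W^\circ)^2\le C^t.\tag{9}$$
Let $p(\theta)=\mathbb E\omega^\circ$ be the mean weight of the root. The first bound of Lemma C.3 holds for all $\theta$, so $p'=\mathbb E\dot\omega^\circ$. Let $p_0(\theta)=p_\theta(y_t\mid y_{1:t-1})$.

**Controlling the bias.** Condition on the shape of the tree and on all model noises. Use the variables $z=(z_e)$, one for each acceptance test $e$, as coordinates in place of the logistic variables. At fixed $z$, neither the temperatures nor the convex coefficients depend on $\theta$. Every position in the tree therefore has $\theta$-derivative of norm at most $t$.

Let $\varrho$ be the logistic density. Constructing the tests in time order shows that $z$ has density
$$\pi_\theta(z)=\prod_e\tau_e\,\varrho\big(\lambda(\omega_e(\theta,z))-\tau_ez_e\big),$$
where $\omega_e$ and $\tau_e$ belong to the candidate being tested. Since $|\varrho'/\varrho|\le1$,
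$$|\partial_\theta\log\pi_\theta|\le Ct|\mathcal T|,\qquad |\partial_\theta(\omega^\circ\pi_\theta)|\le Ct|\mathcal T|\,\pi_\theta.\tag{10}$$
These bounds also justify differentiating under the integral over $z$.

Repeat the construction with $\sigma$ replaced by $\mathbf 1_{(0,\infty)}$, keeping the same temperature recursion. The positions in this hard version follow exact rejection sampling, so its unconditional mean root weight is $p_0$. The bounds (10) still hold. In particular, $|p_0'|\le C^t$.

On $\mathcal A=\{|z_e|\ge1\text{ for all }e\}$, the two versions have the same positions and the same density, for every $\theta$. They therefore also give the same mass to $\mathcal A^c$. Integrating (10) over $\mathcal A^c$ yields
$$|p-p_0|+|p'-p_0'|\le Ct\,\mathbb E\big[|\mathcal T|\mathbf 1_{\mathcal A^c}\big].$$
The value of $W$ at any node is at most its value at the root. Lemmas C.2 and C.3 thus give $\mathbb P(\mathcal A^c\mid\mathcal T)\le C^t|\mathcal T|W^\circ\bar\eta$. By (9),
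$$|p-p_0|+|p'-p_0'|\le C^t\bar\eta.\tag{11}$$

**Controlling the fluctuations.** For $N\ge2$, we couple particles $1$ and $2$ at time $t$ with two independent trees $\mathcal T_1,\mathcal T_2$. Label the roots $1$ and $2$, and give all other nodes independent uniform labels in $[N]$.

Work backwards in time, starting with both roots retained. Among the candidates of the retained nodes of one generation, retain the first node carrying each label. Particle $j$ of the corresponding generation takes the random variables of the retained node labelled $j$, with the labels of that node's candidates as its indices $J_m$. If there is no such node, it takes fresh variables. Retention depends only on variables attached to later times, so the particle system has the correct law.

Let $E$ be the event that no two nodes of the same generation share a label. On $E$, the two particles and their tangents coincide with those of the roots, and $W_i=W_i^\circ$ for $i=1,2$. Moreover,
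$$\mathbb P(E^c\mid\mathcal T_1,\mathcal T_2)\le(|\mathcal T_1|+|\mathcal T_2|)^2/N.$$
Both $W_i$ and $W_i^\circ$ have mean $(\mathbb EM^2)^{t-1}$. Consequently, by (9),
$$\mathbb E[W_i\mathbf 1_{E^c}]=\mathbb E[W_i^\circ\mathbf 1_{E^c}]\le C^t/N.\tag{12}$$

Put $H_i=\dot\omega_t^i-p'$, and define $H_i^\circ$ in the same way for the roots. Condition on the shapes, the labels and the skeleton of the particle system. These determine $E$, and the other variables keep their original laws within each system. By Lemma C.3, the conditional second moments of $H_i$ and $H_i^\circ$ are at most $C^t\mathcal V_tW_i$ and $C^t\mathcal V_tW_i^\circ$. Since $\mathbb E[H_1^\circ H_2^\circ]=0$, (12) gives
$$|\mathbb E[H_1H_2]|=\big|\mathbb E[(H_1H_2-H_1^\circ H_2^\circ)\mathbf 1_{E^c}]\big|\le C^t\mathcal V_t/N.$$
For every $N\ge1$, we also have $\mathbb EH_1^2\le C^t\mathcal V_t$. The same argument applies to the bounded variables $\omega_t^i-p$. By exchangeability,
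$$\mathbb E\Big(\frac1N\sum_i\dot\omega_t^i-p'\Big)^2+\mathbb E\Big(\frac1N\sum_i\omega_t^i-p\Big)^2\le\frac{C^t\mathcal V_t}N.\tag{13}$$

Finally, $S_t=p_0'/p_0$ and all weights are at least $1/4$. Hence
$$|\hat S_t-S_t|\le4\Big|\frac1N\sum_i\dot\omega_t^i-p_0'\Big|+16|p_0'|\,\Big|\frac1N\sum_i\omega_t^i-p_0\Big|.$$
Combining this with (11) and (13) proves the proposition. $\square$

## D. Proof of Theorem 4.3

**Part (a).** Let $T'=1+\lceil\sqrt{\log N}\rceil$. Then $2\le T'\le\min(T,N)$ and $d\ge1+\log(T'N)$. A model of horizon $T'$ extends to horizon $T$ by appending constant likelihoods, which changes neither $S$ nor $\hat S$. The first steps of the given scheme thus form an anonymous scheme of horizon $T'$ with risk at most $\mathcal R$. By Theorem 4.1(a),
$$\mathcal R\ge c^{T'}N^{-1/(T'+1)}\ge\exp\big(-C\sqrt{\log N}\big).$$

**Part (b).** Constants $C$ are again numerical. Let $\gamma=\kappa$ and $\eta=N^{-1/3}$, and write $v_t,\tau_t$ for a generic particle at time $t$. Lemma C.2 and exchangeability give
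$$\mathbb Ev_{t+1}\le2+C\kappa\,\mathbb Ev_t,\qquad \mathbb E[\tau_{t+1}+\tau_{t+1}^2]\le3\eta+C\kappa\,\mathbb E[\tau_t+\tau_t^2].$$
If $\kappa$ is below a numerical threshold, then for all $t$,
$$\mathbb Ev_t\le4,\qquad \mathbb E[\tau_t+\tau_t^2]\le6\eta.\tag{14}$$

Fix an integer $n\ge0$. We claim that, for all $t$,
$$\mathbb E|\hat S_t-S_t|\le C\big(C_0^nN^{-1/3}+(C\sqrt\kappa)^n\big).\tag{15}$$
For $t\le n+1$, this follows from Proposition C.1. For $t>n+1$, let $\hat S_t^*$ be the estimate obtained from the same run after setting all position and temperature tangents to zero at time $t-n$.

*Forgetting of the tangents.* By the last claim of Lemma C.2, the mean size of the difference between the two families of tangents is multiplied by at most $C\kappa$ at each step. With (14), this gives
$$\mathbb E|\hat S_t-\hat S_t^*|\le16(C\kappa)^n.\tag{16}$$

*Error within the window.* Given the run up to the weighted cloud at time $t-n-1$, the pairs $(X_{t-n}^i,\tau_{t-n}^i)$ are i.i.d. Freeze their law at $\theta=0$, and let $\nu$ be its position marginal. Then $\hat S_t^*$ is the SRR estimate for the model started at time $t-n$ from the $\theta$-independent law $\nu$. Let $S_t^\nu$ be the corresponding exact score increment. Applying Proposition C.1 conditionally, and then (14) and Jensen's inequality, we get
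$$\mathbb E|\hat S_t^*-S_t^\nu|\le C_0^{n+1}\Big(6\eta+\sqrt{6/(N\eta)}\Big)\le9C_0^{n+1}N^{-1/3}.\tag{17}$$

*Forgetting of the exact score.* Let $\nu_1,\nu_2$ be laws on the unit ball, with Bayes updates $\beta_1,\beta_2$ under a likelihood $g$. For a 1-Lipschitz function $\phi$,
$$\beta_1(\phi)-\beta_2(\phi)=\frac{(\nu_1-\nu_2)\big(g\,(\phi-\beta_2(\phi))\big)}{\nu_1(g)}.$$
The integrand is 3-Lipschitz on the ball, and $\nu_1(g)\ge1/4$. An update followed by a prediction therefore multiplies the 1-Wasserstein distance by at most $12\kappa$.

For $n\le j\le t-1$, let $G_j(\theta)$ be the log predictive likelihood of $y_t$ for a filter started at time $t-j$. We start from $\nu$ if $j=n$, from the true initial law if $j=t-1$, and from the point mass at $0$ otherwise. Thus $G_n'(0)=S_t^\nu$ and $G_{t-1}'(0)=S_t$. The contraction just proved gives
$$\|G_j-G_{j+1}\|_\infty\le8(12\kappa)^j.$$

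For $\kappa\le1/2$, every signal path with fixed noises satisfies $|\dot X|\le2$ and $|\ddot X|\le10$. The second derivative of a log-likelihood is the posterior mean of $\sum_s(\log g_s)''$ plus the posterior variance of $\sum_s(\log g_s)'$, where derivatives are taken along such paths. Each $G_j$ is a difference of two log-likelihoods involving at most $j+1$ observations. Hence $\|G_j''\|_\infty\le C(j+1)^2$.

Taylor's formula gives $\|G'\|_\infty\le2(\|G\|_\infty\|G''\|_\infty)^{1/2}$ for functions on $\mathbb R$. We apply this to $G_j-G_{j+1}$ and sum over $j$. For $\kappa$ below a numerical threshold,
$$|S_t^\nu-S_t|\le C\sum_{j\ge n}(j+2)(12\kappa)^{j/2}\le C(7\sqrt\kappa)^n.\tag{18}$$

Inequalities (16)–(18) prove (15). Now take
$$n=\Big\lceil\frac{(1/3-\alpha)\log N}{\log C_0}\Big\rceil.$$
Choose $\kappa_\alpha$ below the preceding thresholds and such that $C\sqrt{\kappa_\alpha}\le C_0^{-\alpha/(1/3-\alpha)}$. Both terms in (15) are then at most a constant times $N^{-\alpha}$, uniformly in $t$ and $d$. $\square$
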